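# The Depth of Denoising: Sharp Tradeoffs for Score Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising generative model divides its sequential budget between the number of score evaluations and the depth of each score network. Dogariu and Bruna showed that score networks with one hidden layer can be inefficient, and asked how depth should be allocated. We determine the cost of every fixed depth for a simple target, the pushforward of the Gaussian in $\mathbb R^d$ by one bilinear residual block. For networks with smooth gates and normalized preactivations, approximating its score at a fixed noise level to relative accuracy $\varepsilon$ with $k$ hidden layers takes size $d^{\Theta((\log 1/\varepsilon)^{1/k})}$. Thus a generator of depth one can force denoisers of unbounded depth, however many denoising steps are used. For each $k$, one additional layer can reduce the size from superpolynomial to polynomial. No complexity assumption is used.

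Our main tool is a correlation bound that plays the role of Hermite rank at arbitrary depth. It also gives the exact exponent of the path norm needed to approximate any Gaussian tensor network at any fixed depth.

## 1 Introduction

Diffusion and flow-matching models generate data by reversing a noising process. At each noise level a neural network is fitted to the score of the noised target, and a sample is produced by applying these networks in sequence. The sampler is therefore one long residual network whose intermediate layers are supervised. Its designer has to choose between many shallow score networks and fewer deep ones.

Dogariu and Bruna [3] studied this choice through the Barron transport metric, which measures the cheapest transport by drifts with one hidden layer. They constructed a target at small Barron distance from the Gaussian whose scores require width $d^{\Omega(\varepsilon^{-4/3})}$ for $L^2$ accuracy $\varepsilon$ with one hidden layer, at noise levels $\tau\lesssim\varepsilon^{4/3}$ [3, Theorem 4]. They then asked for the best allocation of depth [3, Question 4]. Their hard function is itself a network with two hidden layers. So their result leaves open that one more layer always suffices, or that a denoiser need only be about as deep as the generator of the data.

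Ruling this out requires lower bounds at every depth. For unrestricted networks, such bounds run into open problems about threshold circuits [24, 25]. We work instead with networks that have smooth gates, such as SiLU, GELU and softmax, and whose preactivations have moderate size on the data. These are the gates used in current score networks, and normalization layers are designed to enforce the second property. We place no other condition on the weights or the connectivity. In this class we obtain matching upper and lower bounds.

### 1.1 Main results

Depth means the number of hidden layers. Size means the number of units times the largest $\ell^1$ norm of the weights entering a unit. Section 2.2 gives the definitions.

**The depth of denoising.** Let $d=q^2+2q$, fix $\theta\in(0,1/2]$, and put

$$F(M,z,u)=\big(M,\;z,\;u+\theta q^{-1/2}Mz\big),\qquad \pi=F_\#\gamma_d, \tag{1}$$

where $M\in\mathbb R^{q\times q}$, $z,u\in\mathbb R^q$, and $\gamma_d$ is the standard Gaussian. The map $F$ is a single residual block of depth one. At a fixed noise level, the non-Gaussian part of the score has squared norm of order $\sqrt d$. We therefore say that an approximation has relative accuracy $\varepsilon$ if its squared $L^2$ error is at most $\varepsilon^2\sqrt d$.

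**Theorem 1 (Depth of denoising, informal).** *For the target $\pi$, a fixed noise level, and normalized networks, the following hold.*

- **(Theorems 5 and 6).** *For $d^{-1/5}\le\varepsilon\le 1/3$ and $k\le \frac{\log\log d}{3\log\log\log d}$, the least size of a depth-$k$ score network of relative accuracy $\varepsilon$ is $d^{\Theta((\log 1/\varepsilon)^{1/k})}$. At polynomial size, bounded squared error requires depth $\Omega(\log\log d/\log\log\log d)$, and depth $\lceil\log\log d\rceil$ suffices.*
- **(Corollary 1).** *The same lower bound holds for any randomized network implementing a denoising step from that noise level, whether the step is short or long.*
- **(Corollary 2).** *For each $k$, a padded version of $\pi$ has score networks of polynomial size at depth $k+1$, but not at depth $k$.*

The depth here is created by the denoising objective. The target has an exact generator of depth one, and its nonlinearity $\theta$ can be any small constant.

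**Exact exponents.** To a graph $G$ one associates a polynomial $f_G$ of unit variance, by placing independent Gaussian tensors at the vertices and contracting an index in $[q]$ along each edge. Paths give iterated matrix products. Section 3.1 defines a combinatorial quantity $\kappa_k(G)$, the cost of cutting $G$ into single vertices in $k$ rounds.

**Theorem 2 (Exact exponents, informal; see Theorem 4).** *For every graph $G$ and every depth $k$, the least path norm of a normalized depth-$k$ network approximating $f_G$ to constant $L^2$ accuracy is $q^{\kappa_k(G)/2+o(1)}$.*

For a path on 64 vertices, the exponents at depths $1,2,3,6$ are $31.5,\ 7,\ 4.5,\ 3$.

The lower bounds rest on two facts. First, bounds on the *values* of the preactivations force dimension-free bounds, up to logarithms, on their derivative tensors, even when the weights are polynomially large. Second, a high derivative of a shallow network splits into products of many such tensors, and each split loses a power of $q$ when tested against a connected graph. To apply this to denoising, we show that the score of $\pi$ contains long paths.

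### 1.2 Related work

**Score approximation.** The closest work is [3], which uses the Hermite rank method of Bruna [1]. That method allows arbitrary ridge functions, but treats one hidden layer. Our hypotheses are stronger at depth one, so our results do not contain those of [3]. Song [19] and Montanari and Vu [10] give hardness results for score estimation under computational assumptions. Mei and Wu [8] construct deep score networks by unrolling inference algorithms. Xun and Price [26] bound the number of score queries from below, which concerns the other side of the allocation.

**Depth separation.** Separations between one and two hidden layers appear in [2, 4, 18], and for norm-bounded networks in [14]. Telgarsky [22] separates larger depths using rapidly oscillating functions; see [17] for the role of oscillation in such results. Our hard functions are, to fixed accuracy, polynomials of fixed degree, and every depth approximates them given enough size. Rolnick and Tegmark [16] gave the tree construction for products of $n$ scalars and conjectured that its exponent $n^{1/k}$ is optimal. We prove optimality of the analogous construction for matrices, under a different cost. This does not settle their conjecture.

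**Algebraic circuits.** Iterated matrix multiplication is a classical hard polynomial for circuits of bounded depth, from Nisan and Wigderson [13] to Limaye, Srinivasan and Tavenas [7]. We take from this literature the device of following one factor down a circuit. We replace its rank measures by partition norms, as in Latała [6]. The idea that bounded coefficients make lower bounds accessible goes back to Morgenstern [11]. Our derivative estimates combine the Gaussian rotation of Maurey and Pisier [15] with Stein's duality argument [20] for Kolmogorov's inequality.

## 2 Preliminaries

We write $\|\cdot\|_\alpha$ for the $L^\alpha$ norm of a random variable, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|$ for the operator norm of a matrix. Logarithms are natural. The constants $c,C>0$ may change from line to line.

### 2.1 The denoising path

Let $(X_\tau)_{\tau\ge0}$ be the Ornstein–Uhlenbeck process started from $\pi$. Thus $X_\tau$ has the law $\rho_\tau$ of $e^{-\tau}X_0+\sqrt{1-e^{-2\tau}}Z$, with $Z\sim\gamma_d$ independent of $X_0$. The score is $s_\tau=\nabla\log\rho_\tau$. For $\Delta=\tau-\tau'>0$, Tweedie's formula gives

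$$\mathbb E[X_{\tau'}\mid X_\tau]=e^{\Delta}X_\tau+2\sinh(\Delta)\,s_\tau(X_\tau). \tag{2}$$

### 2.2 Normalized networks

Fix a constant $C_0\ge1$.

**Definition 1 (Gates).** A *gate* is a smooth function $\phi$ of any finite number of real variables such that

$$\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\phi(t)|\le C_0^j\,j!\,(1+\|t\|_\infty)\qquad(j\ge1). \tag{3}$$

A *smooth activation* is a non-affine $\phi:\mathbb R\to\mathbb R$ with $\|\phi^{(j)}\|_\infty\le C_0^jj!$ for all $j\ge1$.

For a suitable universal $C_0$, Cauchy's estimates show that tanh, sigmoid, softplus, SiLU, GELU and sine are smooth activations. All their translates are gates. So are the identity and the product $t_1t_2$. So are each coordinate of the softmax and the normalization factor $(1+I^{-1}\sum_{i\le I}t_i^2)^{-1/2}$, for any number $I$ of inputs. Indeed, the Taylor series of these last two at any point converges absolutely on the polydisc of radius $1/3$, with absolute sum at most $3$.

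**Definition 2 (Networks).** A *unit* of level $0$ is an affine function of the input. A unit of level $\ell\ge1$ has the form $p=b+\sum_iw_ih_i$, where each $h_i$ is a gate applied to units of lower level. A network of *depth* $k\ge1$ has output units of level $k$ and *hidden* units of lower level.

Let $N$ be the number of units, outputs included. Let $W\ge1$ bound $\sum_i|w_i|$ at every unit of positive level. The *size* of the network is $NW$. The *path norm* of a unit is $\Pi(p)=1$ at level $0$, and otherwise

$$\Pi(p)=\sum_i|w_i|\max\{\Pi(p'):p'\text{ is an input of }h_i\}.$$

Thus $\Pi\le W^k$. This is a version of the path norm of [12], and at depth one it is the $\ell^1$ norm of the outer weights, as in a Barron norm. Residual connections are allowed, and an attention block takes a constant number of levels.

**Definition 3 (Normalization).** Let $B\ge1$ and $\alpha_*=\exp(\sqrt{\log d})$, where $d$ is the dimension of the data. A network is *$B$-normalized* for a random input $X$ if

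$$\|p(X)\|_\alpha\le B\alpha\qquad\text{for every hidden unit }p\text{ and all }2\le\alpha\le\alpha_*. \tag{4}$$

In particular, preactivations with subexponential tails at scale $O(B)$ qualify. Large biases are harmless, since they can be absorbed by translating the activation.

### 2.3 Classical inequalities

Kolmogorov's inequality [5] states that for $f\in C^J(\mathbb R)$ and $0<j<J$,

$$\|f^{(j)}\|_\infty\le 2\,\|f\|_\infty^{1-j/J}\|f^{(J)}\|_\infty^{j/J}. \tag{5}$$

Talagrand's inequality [21] states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ whenever $\gamma$ is Gaussian with covariance at most $I$. We also use three standard facts, for which see [6, 23]:

- A $1$-Lipschitz function of a standard Gaussian deviates from its mean by $t$ with probability at most $2e^{-t^2/2}$.
- A standard Gaussian $q\times q$ matrix has norm at most $3\sqrt q$, except with probability $e^{-cq}$.
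- A Gaussian polynomial of fixed degree $n$ and unit $L^2$ norm exceeds $t$ in modulus with probability at most $C\exp(-ct^{2/n})$.

## 3 A Correlation Bound at Every Depth

### 3.1 Graph polynomials

Let $G=([n],E)$ be a graph without loops and with at least one edge. For a partition $\mathcal P$ of a set $S\subseteq[n]$, let $\mathrm{cut}(\mathcal P)$ count the edges joining two different blocks.

**Definition 4 (Cutting cost).** Put $\kappa_0(S)=0$ if $|S|=1$, and $\kappa_0(S)=\infty$ if $|S|>1$. For $\ell\ge1$ put

$$\kappa_\ell(S)=\min_{\mathcal P\text{ partition of }S}\Big[\mathrm{cut}(\mathcal P)+\max_{S'\in\mathcal P}\kappa_{\ell-1}(S')\Big],\qquad \kappa_k(G)=\kappa_k([n]).$$

The partition with one block is allowed, so $\kappa_\ell$ is nonincreasing in $\ell$. If $G$ is connected, then

$$\kappa_k(G)\ge k\,(n^{1/k}-1). \tag{6}$$

To see this, take an optimal partition in each round and continue with its largest block. If round $i$ has $r_i$ blocks, then $\prod_i r_i\ge n$, since we end at a single vertex. Together the rounds partition $[n]$ into $1+\sum_i(r_i-1)$ blocks. By connectivity they cut at least $\sum_i(r_i-1)$ edges, and (6) follows from the AM–GM inequality. For a path with $n=r^k$ vertices, cutting into equal intervals gives equality.

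**Definition 5 ($G$-polynomials).** A *$G$-polynomial* in a vector $\omega$ has the form

$$P(\omega)=q^{-|E|/2}\sum_{\mathbf i\in\mathcal I}\ \prod_{v\in[n]}\omega_{\iota_v(\mathbf i)},\qquad \mathcal I\subseteq[q]^E.$$

Here the coordinate $\iota_v(\mathbf i)$ is an injective function of the indices on the edges at $v$. For each $\mathbf i\in\mathcal I$, the $n$ coordinates $\iota_v(\mathbf i)$ must be distinct.

We write $f_G$ for the case where $\mathcal I=[q]^E$ and each vertex has its own set of coordinates. Then $d=\sum_vq^{\deg v}$ and $\|f_G\|_{L^2(\gamma_d)}=1$.

### 3.2 The bound

**Theorem 3 (Correlation bound).** *Let $\omega,\zeta$ be independent standard Gaussian vectors. Let $X$ be a polynomial function of $(\omega,\zeta)$ that is affine in $\omega$. Let $f$ be an output of a depth-$k$ network that is $B$-normalized for $X$, and let $P$ be a $G$-polynomial of degree $n$. Set*

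$$\Lambda=\max\{2,\lceil\log(NW)\rceil\},\qquad L=52\,C_0Bn\,(2\Lambda)^k.$$

*If $n(2\Lambda)^k\le\alpha_*$, then*

$$\big|\mathbb E[f(X)P(\omega)]\big|\le \Pi(f)\,L^{4kn}\,q^{-\kappa_k(G)/2}. \tag{7}$$

*Proof.* See Sections A.1 and A.2. We differentiate $f$ exactly $n$ times and apply the chain rule. In each resulting product we expand only one factor further, so we pay for the weights along only one path. Normalization controls all the other factors. ∎

### 3.3 Exact exponents

The bound is attained for every graph and every depth.

**Theorem 4 (Path norm of graph polynomials).** *Fix $G$ and $k\ge1$, let $q\to\infty$, and let the input be standard Gaussian.*

*(i) Suppose a depth-$k$ network $f$ is $q^{o(1)}$-normalized, has size at most $\exp((\log q)^{O(1)})$, and satisfies $\|f-f_G\|_2\le1/2$. Then $\Pi(f)\ge q^{\kappa_k(G)/2-o(1)}$.*

*(ii) For every smooth activation $\phi$ and every $\delta>0$, there is a $1$-normalized depth-$k$ network $f$ of polynomial size with $\|f-f_G\|_2\to0$ and $\Pi(f)\le q^{\kappa_k(G)/2+\delta}$. Its gates are identities and translates of $\phi$.*

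*Proof.* In (i) we have $\mathbb E[ff_G]\ge1/2$ and $L=q^{o(1)}$, so the claim follows from (7). Part (ii) is proved in Section A.5. ∎

## 4 Approximation Theory for the Denoising Path

### 4.1 Intuition: a bilinear shear

The map (1) is the time-one flow of the constant drift $(0,0,\theta q^{-1/2}Mz)$. Writing each product $M_{ij}z_j$ as a difference of two squares shows that the Barron transport distance of [3] from $\gamma_d$ to $\pi$ is at most $\theta d^{3/4}$, for the activation $t^2$.

Noise makes this model harder. Once $z$ is observed imperfectly, the last block carries useful information about it, and the denoiser must solve a linear system whose matrix is part of its input. To make this precise, put

$$a=e^{-\tau},\quad \sigma=\sqrt{1-a^2},\quad \lambda=a^2\sigma\theta,\quad \bar\nu=1+a^2\sigma^2\theta^2,\quad \beta=\lambda/\sqrt{\bar\nu}.$$

Since $a^4\sigma^2\le4/27$, we have $\beta^2\le1/27$. At a point $x=(M,z,y)$, write $\mathsf M=M/\sqrt q$ and

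$$\bar\psi=\bar\nu^{-1}\,(I+\beta^2\mathsf M\mathsf M^\top)^{-1}\,(y-a^3\theta\,\mathsf Mz).$$

Define a vector field $\bar s$ by its three blocks:

$$\bar s^M=-M+\frac{a^2\theta}{\sqrt q}\,\bar\psi\,(az+\sigma\lambda\,\mathsf M^\top\bar\psi)^\top,\qquad \bar s^z=-z+a^3\theta\,\mathsf M^\top\bar\psi,\qquad \bar s^y=-\bar\psi. \tag{8}$$

**Proposition 1 (The score is a resolvent).** *For every $\tau>0$ we have $\|s_\tau-\bar s\|^2_{L^2(\rho_\tau)}\le C\theta^2e^{-4\tau}$, with $C$ universal.*

*Proof.* See Section A.3. ∎

The resolvent contains paths of length $m$ with weight at least of order $(\beta/2)^m$ (Lemma 3). Relative accuracy $\varepsilon$ therefore forces a network to correlate with paths of length of order $\log(1/\varepsilon)$. Formula (8) and the case $m=2$ also show that $s_\tau(x)+x$ has squared norm of order $\sqrt d$.

### 4.2 A lower bound at every depth

We allow auxiliary randomness and an affine change of the output. This covers the usual parametrizations by score, noise, clean data and flow velocity.

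**Theorem 5 (Lower bound).** *Fix $\theta\in(0,1/2]$, $0<\tau_0\le\tau_1$ and $A\ge0$. There is $c>0$ such that the following holds for all large $d$, whenever*

$$\tau\in[\tau_0,\tau_1],\qquad d^{-1/5}\le\varepsilon\le\tfrac13,\qquad 1\le k\le\frac{\log\log d}{3\log\log\log d}.$$

*Let $\xi$ be a standard Gaussian vector independent of $X_\tau$. Let $f$ be a depth-$k$ network with $d$ outputs that is $(\log d)^A$-normalized for $(X_\tau,\xi)$. Put $\hat s(x)=c_1\mathbb E_\xi f(x,\xi)+c_2x$, where $|c_1|\le d$. If $\|\hat s-s_\tau\|^2_{L^2(\rho_\tau)}\le\varepsilon^2\sqrt d$, then*

$$NW\ge d^{\,c(\log1/\varepsilon)^{1/k}}. \tag{9}$$

*Proof.* See Section A.4. ∎

In particular, normalized networks of fixed depth and fixed polynomial size have squared error $\Omega(\sqrt d)$ throughout $[\tau_0,\tau_1]$. They miss a constant fraction of the non-Gaussian part of the score.

### 4.3 A matching upper bound

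**Theorem 6 (Upper bound).** *Let $\phi$ be a smooth activation. There is $C$ such that for all large $d$, all $\tau>0$, all $k\ge1$ and all $1/d\le\varepsilon\le1/3$, some depth-$k$ network $\hat s$ is $1$-normalized for $X_\tau$ and satisfies*

$$NW\le d^{\,C(\log1/\varepsilon)^{1/k}},\qquad \|\hat s-s_\tau\|^2_{L^2(\rho_\tau)}\le\tfrac12\varepsilon^2\sqrt d+C\theta^2e^{-4\tau}.$$

*Its gates are translates of $\phi$.*

*Proof.* See Section A.5. ∎

Taking $\varepsilon=1/d$ and $k=\lceil\log\log d\rceil$ gives networks of polynomial size. Their squared error, integrated over $0<\tau\le\log d$, is $O(\theta^2)+o(1)$.

### 4.4 The allocation of depth

Changing the noise schedule does not avoid the lower bound, as long as the schedule visits $[\tau_0,\tau_1]$.

**Corollary 1 (Steps do not replace depth).** *Let $f,\tau,\varepsilon,k$ be as in Theorem 5, without the hypothesis on $\hat s$, and let $0\le\tau'\le\tau-1/d$. If*

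$$\mathbb E\,W_2^2\big(\mathrm{Law}(f(X_\tau,\xi)\mid X_\tau),\ \mathrm{Law}(X_{\tau'}\mid X_\tau)\big)\le(\tau-\tau')^2\,\varepsilon^2\sqrt d,$$

*then the size of $f$ satisfies (9).*

*Proof.* The distance $W_2$ dominates the distance between means. By (2), the field $\hat s(x)=(\mathbb E_\xi f(x,\xi)-e^\Delta x)/(2\sinh\Delta)$ satisfies the hypothesis of Theorem 5. ∎

Moreover, every depth is the first efficient one for some target.

**Corollary 2 (Strict hierarchy).** *Fix $k\ge1$ and $0<\tau_0\le\tau_1$. For infinitely many $D$ there is a target on $\mathbb R^D$, generated by one residual block, with the following properties for all $\tau\in[\tau_0,\tau_1]$. A $1$-normalized score network of depth $k+1$ and size $D^{O(1)}$ has squared error $O(1)$. Every $(\log D)^{O(1)}$-normalized score network of depth $k$ with squared error $O(1)$ has size at least $D^{\,c(\log D)^{1/(k(k+2))}}$.*

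*Proof.* Take $\pi\otimes\gamma_{D-d}$ with $D=\lceil d^{(\log d)^{1/(k+1)}}\rceil$. For the upper bound, use Theorem 6 with $\varepsilon=1/d$ and add identity gates for the new coordinates. The proof of that theorem gives (4) for all $\alpha\le\sqrt q$, and $\sqrt q\ge\exp(\sqrt{\log D})$. For the lower bound, treat the new coordinates as $\xi$; averaging over them can only reduce the error. Theorem 5 with $\varepsilon=d^{-1/5}$ gives size $d^{c(\log d)^{1/k}}$. This is the stated bound, since $\log d\asymp(\log D)^{(k+1)/(k+2)}$. ∎

## 5 Outlook

For normalized networks, these results answer the approximation side of [3, Question 4] in one respect: no constant depth per score evaluation is efficient for all targets, even among targets with generators of depth one. We do not address the cost of training.

Smoothness and normalization cannot simply be dropped with present techniques. With ReLU gates, or with $B$ a large power of $d$, networks of polynomial size simulate threshold circuits, and the barriers of [24, 25] apply. For fixed $\varepsilon$ and $k$, our proof does tolerate $B$ equal to a small power of $d$, since $B$ enters (7) only through $B^{4kn}$.

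Our lower bounds concern the scores and the transitions of the denoising path. They cannot concern the final law of an arbitrary sampler, because the shallow drift of Section 4.1 samples $\pi$ exactly.

**Question 1.** Suppose each depth-$k$ network minimizes the score-matching loss under a polynomial size constraint. Must the final law of the resulting sampler stay far from $\pi$?

**Question 2.** Does depth $O(\log\log d)$ suffice to denoise every smooth generator of bounded depth that is close to the identity?

## A Proofs

### A.1 Derivative bounds from normalization

In Sections A.1 and A.2 we work in the setting of Theorem 3. We regard units as functions of $(\omega,\zeta)$, and $\nabla$ acts on $\omega$. By (3), all units and their derivatives grow at most polynomially. This justifies the differentiations and integrations by parts below.

We use two facts repeatedly. First, if $\alpha\ge\Lambda$, the maximum of $N$ random variables has $L^\alpha$ norm at most $N^{1/\alpha}\le e$ times the largest individual norm. Let $p_*$ be one plus the maximum of $|p|$ over the hidden units. Then

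$$\|p_*\|_\alpha\le\tfrac72B\alpha\qquad(\Lambda\le\alpha\le\alpha_*). \tag{10}$$

Second, let $h=\phi(p_1,p_2,\dots)$ be a gate applied to hidden units, and let $S$ be a set labelling $|S|$ derivatives. Faà di Bruno's formula reads

$$\nabla^Sh=\sum_{\mathcal P}\ \sum_{(i_{S'})_{S'\in\mathcal P}}\Big(\prod_{S'\in\mathcal P}\partial_{i_{S'}}\Big)\phi\ \cdot\bigotimes_{S'\in\mathcal P}\nabla^{S'}p_{i_{S'}}, \tag{11}$$

where $\mathcal P$ runs over the partitions of $S$. There are $\sum_{\mathcal P}|\mathcal P|!\le|S|^{|S|}$ ordered partitions of $S$. By (3), the scalar coefficients in (11) therefore have absolute sum at most $p_*(C_0|S|)^{|S|}$.

Let $\omega'$ be an independent copy of $\omega$, and put $\omega_t=\omega\cos t+\omega'\sin t$. The process $(\omega_t)_{t\in\mathbb R}$ is stationary. For a unit $p$ define

$$p^{[j]}=\frac{d^j}{dt^j}\,p(\omega_t,\zeta)\Big|_{t=0}.$$

Let $D_{\ell,j}$ be the maximum of $|p^{[j]}|$ over the hidden units of level at most $\ell$.

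**Lemma 1 (Values control derivatives).** *Put $K_\ell(R)=(52\,C_0BR\,(2\Lambda)^\ell)^{\ell+1}$. If $0\le\ell<k$, $j\ge1$, $\alpha\ge\Lambda$ and $j\alpha(2\Lambda)^\ell\le\alpha_*$, then $\|D_{\ell,j}\|_\alpha\le K_\ell(j\alpha)^j$.*

*Proof.* It suffices to show, by induction on $\ell$, that each hidden unit of level at most $\ell$ has $\|p^{[j]}\|_\alpha\le e^{-1}K_\ell(j\alpha)^j$.

A unit of level $0$ is affine in $\omega$, so $p^{[j]}$ has the law of $p-\mathbb E[p\mid\zeta]$. Its norm is at most $2B\alpha$, which suffices.

Now let $p$ be hidden of level $\ell+1$. Put $R=j\alpha$ and $J=j\Lambda$. Apply (11) in the variable $t$ at order $J$. Use Hölder's inequality with exponent $2\alpha$ for $p_*$ and exponent $2\alpha J/|S'|$ for the factor belonging to a block $S'$. For each block, the order times the exponent equals $2\Lambda R$. So (10) and the induction hypothesis give

$$\|p^{[J]}\|_\alpha\le 7B\alpha W\,\big(C_0J\,K_\ell(2\Lambda R)\big)^J. \tag{12}$$

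The weight $W$ appears here only to the first power, and interpolation removes it. Let $Y$ have norm one in the dual of $L^\alpha$, and put $\Phi(t)=\mathbb E[Y\,p(\omega_t,\zeta)]$. By stationarity, $\|\Phi\|_\infty\le B\alpha$ and $\|\Phi^{(J)}\|_\infty\le\|p^{[J]}\|_\alpha$. Apply (5) and take the supremum over $Y$. Since $W^{1/\Lambda}\le e$,

$$\|p^{[j]}\|_\alpha\le2(B\alpha)^{1-1/\Lambda}\|p^{[J]}\|_\alpha^{1/\Lambda}\le14e\,B\alpha\,\big(C_0j\Lambda\,K_\ell(2\Lambda R)\big)^j.$$

As $14e^2\le104$, we obtain

$$e\,\|p^{[j]}\|_\alpha\le\big(104\,C_0BR\Lambda\,K_\ell(2\Lambda R)\big)^j\le K_{\ell+1}(R)^j.$$

Units of lower level satisfy this bound too, because $K_\ell\le K_{\ell+1}$. ∎

Fix $(\omega,\zeta)$. Then $p^{[j]}$ is a polynomial in $\omega'$ of degree at most $j$, and its part of degree $j$ is $\langle\nabla^jp,\omega'^{\otimes j}\rangle$. Projecting onto the $j$-th Hermite chaos in $\omega'$ gives $\sqrt{j!}\,\|\nabla^jp\|_F\le\|p^{[j]}\|_{L^2(\omega')}$. Hence, for $\alpha\ge2$,

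$$\Big\|\max_{p\text{ hidden}}\|\nabla^jp\|_F\Big\|_\alpha\le\|D_{k-1,j}\|_\alpha.$$

Let $\mathsf K$ be the maximum of $\|\nabla^jp\|_F^{1/j}$ over hidden units $p$ and $1\le j\le n$. Lemma 1 applies with $\alpha=n\Lambda/j\ge2n/j$, and $K_{k-1}(n\Lambda)\le L^k$. Summing over $j$ yields

$$\|\mathsf K^n\|_2\le nL^{kn}. \tag{13}$$

### A.2 Proof of Theorem 3

Write $P=\langle T,\omega^{\otimes n}\rangle$, where $T=q^{-|E|/2}\sum_{\mathbf i\in\mathcal I}\bigotimes_ve_{\iota_v(\mathbf i)}$. Each monomial has distinct variables, so Gaussian integration by parts gives

$$\mathbb E[fP]=\mathbb E\langle T,\nabla^nf\rangle.$$

For a partition $\mathcal P$, call a tensor $\bigotimes_{S\in\mathcal P}F_S$ a *$\mathcal P$-product* if $F_S$ occupies the positions in $S$ and $\|F_S\|_F\le1$ for each $S$.

**Lemma 2 (Partition norms).** *If $\mathcal P$ partitions $[n]$ and $U$ is a $\mathcal P$-product, then $|\langle T,U\rangle|\le q^{-\mathrm{cut}(\mathcal P)/2}$.*

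*Proof.* Take absolute values and enlarge $\mathcal I$ to $[q]^E$. The relevant entries of $|F_S|$ form a function of the indices on the edges touching $S$. By injectivity, this function has $\ell^2$ norm at most one. Sum it over the indices of the $n_S$ edges inside $S$. By Cauchy–Schwarz, the result is a function of the cut indices with $\ell^2$ norm at most $q^{n_S/2}$.

Each cut index occurs in exactly two of these functions. Multiplying two functions and summing over their shared indices is a matrix product, so the $\ell^2$ norm of the result is at most the product of their norms. Repeating this operation bounds the full sum by $\prod_Sq^{n_S/2}=q^{(|E|-\mathrm{cut}(\mathcal P))/2}$. ∎

Fix $(\omega,\zeta)$ and put $H=p_*(C_0n)^n\ge1$.

*Claim.* Let $p$ be a unit of level at most $\ell$, and let $\emptyset\ne S\subseteq[n]$. Then $\nabla^Sp$ is a linear combination of $\mathcal P$-products, over partitions $\mathcal P$ of $S$ with $\mathrm{cut}(\mathcal P)\ge\kappa_\ell(S)$. The coefficients have absolute sum at most $\Pi(p)H^\ell\mathsf K^{|S|}$.

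At level $0$, the tensor $\nabla^Sp$ vanishes if $|S|>1$ and has norm at most $\mathsf K$ if $|S|=1$. For the induction step we may assume that $p$ has level exactly $\ell$, since $\kappa_\ell\le\kappa_{\ell-1}$. Apply (11) to each of its gates. In a term with partition $\mathcal Q$, select a block $S'\in\mathcal Q$ that maximizes $\kappa_{\ell-1}$. Expand its factor by the induction hypothesis, and divide the factor of every other block $S''$ by $\mathsf K^{|S''|}$. Each resulting partition cuts at least $\mathrm{cut}(\mathcal Q)+\kappa_{\ell-1}(S')\ge\kappa_\ell(S)$ edges. The coefficients have absolute sum at most

$$\sum_i|w_i|\cdot H\cdot\max_{p'\text{ input of }h_i}\Pi(p')\cd H^{\ell-1}\mathsf K^{|S|}=\Pi(p)H^\ell\mathsf K^{|S|}.$$

This proves the claim.

Together with Lemma 2, it gives the pointwise bound

$$|\langle T,\nabla^nf\rangle|\le\Pi(f)\,(C_0n)^{kn}\,p_*^k\,\mathsf K^n\,q^{-\kappa_k(G)/2}.$$

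By (10), $\|p_*^k\|_2\le\|p_*\|_{k\Lambda}^k\le L^k$. Take expectations, and use Cauchy–Schwarz, (13) and $C_0n\le L$. This gives (7). ∎

### A.3 Proof of Proposition 1

Write $X=X_\tau=(M,z,y)$, and let $M_0,z_0$ be the first two blocks of the clean sample. By Gaussian regression,

$$M_0=aM+\sigma\Gamma,\qquad z_0=az+\sigma g,\qquad y=u+a^2\theta\,\mathsf Mz_0+a\sigma\theta\,q^{-1/2}\Gamma z_0, \tag{14}$$

where $M,z,\Gamma,g,u$ are independent standard Gaussians. Put

$$\delta_0=a\sigma\theta,\qquad \nu=1+\delta_0^2|z_0|^2/q,\qquad \tilde y=y-a^3\theta\,\mathsf Mz.$$

Given $(M,z,g)$, the vector $\tilde y$ has law $\mathcal N(\lambda\mathsf Mg,\nu I)$. Let $\psi=(\tilde y-\lambda\mathsf Mg)/\nu$. Write the density of $X$ as an integral over $z_0$ and differentiate under the integral. This gives

$$s_\tau^M=-M+\frac{a^2\theta}{\sqrt q}\,\mathbb E[\psi z_0^\top\mid X],\qquad s_\tau^z=-z+\frac a\sigma\,\mathbb E[g\mid X],\qquad s_\tau^y=-\mathbb E[\psi\mid X]. \tag{15}$$

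We compare this model with the one in which $\nu$ is replaced by its mean $\bar\nu$. In the comparison model, the posterior law of $g$ is $\mathcal N(\bar g,\Sigma)$, where

$$\bar g=\lambda\mathsf M^\top\bar\psi,\qquad \Sigma=(I+\beta^2\mathsf M^\top\mathsf M)^{-1}\preceq I.$$

Conditionally on $M$, the relative entropy of the true model with respect to the comparison model is

$$\frac q2\,\mathbb E\Big[\frac\nu{\bar\nu}-1-\log\frac\nu{\bar\nu}\Big]\le\frac q2\,\mathbb E(\nu-\bar\nu)^2=\delta_0^4.$$

Here we used $t-1-\log t\le(t-1)^2$ for $t\ge1/2$. By the chain rule for relative entropy and Talagrand's inequality, there is a random vector $g'$ with conditional law $\mathcal N(\bar g,\Sigma)$ given $X$ such that

$$\mathbb E[|g-g'|^2\mid M]\le2\delta_0^4.$$

Since $(a/\sigma)\bar g=a^3\theta\mathsf M^\top\bar\psi$, the $z$ block has squared error at most $2a^2\delta_0^4/\sigma^2\le2a^4\theta^2$.

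Put $\psi'=(\tilde y-\lambda\mathsf Mg')/\bar\nu$ and $z_0'=az+\sigma g'$. Then $\mathbb E[\psi'\mid X]=\bar\psi$, and

$$\psi-\psi'=(\nu^{-1}-\bar\nu^{-1})(\tilde y-\lambda\mathsf Mg)-\lambda\bar\nu^{-1}\mathsf M(g-g').$$

The first term has mean square at most $q\,\mathbb E(\nu-\bar\nu)^2=2\delta_0^4$. The second has mean square at most $2\delta_0^4\,\mathbb E\|\mathsf M\|^2$. So $\mathbb E|\psi-\psi'|^2\le C\delta_0^4\le Ca^4\theta^2$, which handles the $y$ block.

For the $M$ block, write

$$\psi z_0^\top-\psi'z_0'^\top=(\psi-\psi')z_0^\top+\sigma\psi'(g-g')^\top.$$

We have $|\psi'|\le|\tilde y|+|\Sigma^{-1/2}(g'-\bar g)|$, and the last vector is standard Gaussian. Hence $|z_0|,|\psi'|\le C\sqrt q$ except with probability $Ce^{-cq}$. All these vectors have eighth moments polynomial in $q$, so the exceptional event contributes $O(1)$. The displayed matrix therefore has mean squared Frobenius norm at most $Cq$. Finally,

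$$\mathbb E[\psi'z_0'^\top\mid X]=\bar\psi\,(az+\sigma\bar g)^\top-\sigma\lambda\bar\nu^{-1}\mathsf M\Sigma,\qquad \mathbb E\|\mathsf M\Sigma\|_F^2\le q.$$

Comparing (15) with (8) bounds the squared error of the $M$ block by $Ca^4\theta^2$. ∎

### A.4 Proof of Theorem 5

Use the representation (14), with $\omega=(M,u)$ and $\zeta=(z,g,\Gamma,\xi)$. The input $(X_\tau,\xi)$ is then affine in $\omega$, as Theorem 3 requires.

Regard the rows and columns of $M$ as the vertices of a complete bipartite graph. For a row $i$ and an even $m\ge2$, put

$$P_i=q^{-m/2}\sum M_{i\,i_1}M_{i_2i_1}M_{i_2i_3}\cdots M_{i_mi_{m-1}}\,u_{i_m},$$

where the sum runs over paths $i=i_0,i_1,\dots,i_m$ that repeat no vertex. This is a $G$-polynomial for the path $G$ on $n=m+1$ vertices. Its monomials are distinct, so $\|P_i\|_2\le1$.

**Lemma 3 (The resolvent contains long paths).** *For large $q$, all even $2\le m\le\log q$ and all $i$, we have $|\mathbb E[\bar\psi_iP_i]|\ge\frac14(\beta/2)^m$.*

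*Proof.* Let

$$\mathbf A=\begin{pmatrix}0&\mathsf M\\ \mathsf M^\top&0\end{pmatrix},\qquad R=(I+\sqrt{-1}\,\beta\mathbf A)^{-1}.$$

Then $\|R\|\le1$. The diagonal blocks of $R$ are $(I+\beta^2\mathsf M\mathsf M^\top)^{-1}$ and $(I+\beta^2\mathsf M^\top\mathsf M)^{-1}$. Off-diagonal entries of $R$ have mean zero, by flipping the sign of a row or column of $M$. By symmetry, all diagonal entries have the same mean $\mu$, and Jensen's inequality gives $\mu\ge(1+\beta^2)^{-1}\ge1/2$. Each entry is $q^{-1/2}$-Lipschitz in $M$. So, except with probability $Cq^2e^{-c\sqrt q}$, all entries lie within $\delta=q^{-1/4}$ of their means.

The vector $\tilde y-u$ does not depend on $u$. Integrate over $u$, and then integrate by parts in $M$:

$$\mathbb E[\bar\psi_iP_i]=\bar\nu^{-1}q^{-m/2}\sum_{\text{paths}}\mathbb E\big[\partial_1\cdots\partial_mR_{i_0i_m}\big]. \tag{16}$$

Here $\partial_j$ differentiates in the entry of $M$ on the $j$-th edge of the path. If that edge is $\{v,w\}$, then

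$$\partial_jR=-\sqrt{-1}\,\beta q^{-1/2}\,R\,(e_ve_w^\top+e_we_v^\top)\,R.$$

Thus the derivative in (16) is $(-1)^{m/2}\beta^mq^{-m/2}$ times the sum

$$\sum R_{i_0v_1}R_{w_1v_2}\cdots R_{w_mi_m}, \tag{17}$$

taken over all orderings and orientations $(v_1,w_1),\dots,(v_m,w_m)$ of the edges of the path.

Choose these oriented edges one at a time. At each step there are at most $2m$ choices, and at most one of them makes the next factor diagonal. So at most $(2m^2)^j$ terms have exactly $j$ off-diagonal entries among their first $m$ factors. The term with $j=0$ is $\prod_{t=0}^mR_{i_ti_t}$. On the event above, it equals $\mu^{m+1}(1+O(m\delta))$, while the other terms total at most

$$(\mu+\delta)^{m+1}\sum_{j\ge1}(4m^2\delta)^j=o(\mu^{m+1}).$$

Off that event, (17) is bounded by $(2m)^m$, which contributes $o(2^{-m})$ in expectation. So (17) has mean $\mu^{m+1}(1+o(1))$.

The number of paths is $q^m(1-o(1))$, and $\bar\nu\le17/16$. Substituting in (16) proves the lemma. ∎

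We now prove the theorem. For $\tau\in[\tau_0,\tau_1]$, the number $\beta$ is bounded below by a positive constant. If $12\varepsilon>(\beta/2)^2$, then $\log(1/\varepsilon)$ is bounded, and (9) follows from $NW\ge d$ by taking $c$ small. Otherwise let $m\ge2$ be the largest even integer with $(\beta/2)^m\ge12\varepsilon$. Then $n=m+1$ satisfies $c\log(1/\varepsilon)\le n\le\log q$.

By Proposition 1, and because $\varepsilon\sqrt q\to\infty$, we have $\|\hat s-\bar s\|_{L^2(\rho_\tau)}\le2\varepsilon\sqrt q$. So some row $i$ has $\|\hat s_i^y+\bar\psi_i\|_2\le2\varepsilon$. Lemma 3 then gives $|\mathbb E[\hat s_i^yP_i]|\ge\varepsilon$. The polynomial $P_i$ is independent of $\xi$ and orthogonal to all functions affine in $\omega$. Hence the corresponding output of $f$ satisfies

$$|\mathbb E[f_i^yP_i]|\ge\varepsilon/d\ge d^{-2}.$$

We may assume $\log(NW)\le(\log d)^2$, since otherwise (9) holds. The bound on $k$ then gives

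$$\log L\le C(\log\log d)^2,\qquad n(2\Lambda)^k\le\alpha_*,\qquad (\log d)^{1/k}\ge(\log\log d)^3.$$

Theorem 3, together with (6) and $\Pi\le W^k$, yields

$$\log W\ge\tfrac12(n^{1/k}-1)\log q-4n\log L-2\log d.$$

Since $n\le\log d$,

$$4n\log L\le Cn^{1/k}(\log d)^{1-1/k}(\log\log d)^2\le Cn^{1/k}\frac{\log d}{\log\log d}.$$

So $\log W\ge(\frac15n^{1/k}-3)\log d$ for large $d$. Using $N\ge d$ and $W\ge1$, we conclude that

$$\frac{\log(NW)}{\log d}\ge\max\Big\{1,\ \tfrac15n^{1/k}-2\Big\}\ge\tfrac1{15}\,n^{1/k}.$$

This proves (9). ∎

### A.5 Constructions

We implement products by finite differences of the activation, a classical device (see [9]). Differences of high order keep the weights small.

**Lemma 4 (Product modules).** *Let $\phi$ be a smooth activation, let $J\ge r\ge2$, and let $0<h\le1/C_0$. There is a linear combination of $2^r(J+1)$ functions $\phi(b+\ell(t))$, with $b$ constant and each $\ell$ a linear form on $\mathbb R^r$, such that:*

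- *the coefficients of each $\ell$ have absolute sum at most $1/2$;*
- *the outer weights have absolute sum at most $(Cr/h)^r(4e)^J$;*
- *on $[-2,2]^r$, the combination is within $(Cr/h)^r(4eC_0h)^J$ of $t_1\cdots t_r$.*

*The constant $C$ depends only on $\phi$.*

*Proof.* Since $\phi$ is not affine, $\|\phi''\|_\infty>0$. For $r\ge3$, applying (5) to $\phi'$ gives $\|\phi^{(r)}\|_\infty\ge(\|\phi''\|_\infty/2)^{r-1}\|\phi'\|_\infty^{2-r}$. So for every $r\ge2$ we can choose $b$ with $|\phi^{(r)}(b)|\ge c^r$.

Take nodes $\eta_j=jh/J$ for $0\le j\le J$. Let $w_j$ be the coefficient of $\eta^r$ in the Lagrange polynomial $\prod_{i\ne j}\frac{J\eta/h-i}{j-i}$. Then

$$\sum_j|w_j|\le h^{-r}\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le h^{-r}(4e)^J.$$

The functional $Q\mapsto\sum_jw_jQ(\eta_j)$ extracts the coefficient of $\eta^r$ from every polynomial $Q$ of degree at most $J$. For $|t|\le1$, Taylor's theorem therefore gives

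$$\Big|\sum_jw_j\,\phi(b+\eta_jt)-\phi^{(r)}(b)\frac{t^r}{r!}\Big|\le h^{-r}(4eC_0h)^J.$$

Divide by $\phi^{(r)}(b)$ and substitute into the polarization identity

$$t_1\cdots t_r=r^r\sum_{\chi\in\{\pm1\}^r}\frac{\chi_1\cdots\chi_r}{r!}\Big(\frac{\chi_1t_1+\dots+\chi_rt_r}{2r}\Big)^r.\qquad∎$$

The outputs of one layer of modules enter the preactivations of the next linearly. Hence $k$ layers of modules form a network of depth $k$.

Both constructions below are analyzed on a set $\mathcal G\ni0$ with $\mathbb P(X\notin\mathcal G)\le\exp(-q^{c_0})$ for some $c_0>0$. On $\mathcal G$, every hidden unit that feeds a translate of $\phi$ is bounded by $1$. All units have Lipschitz constant at most $(C_0W)^k\le\exp((\log q)^3)$, and $\||X|\|_{2\alpha}\le\alpha q^C$. By Cauchy–Schwarz, for $\alpha\le q^{2c_0/3}$ the complement of $\mathcal G$ contributes less than any power of $1/q$ to the $L^\alpha$ norm of any unit. This proves $1$-normalization, and shows that it suffices to bound the approximation error on $\mathcal G$.

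**Proof of Theorem 4(ii).** For $S\subseteq[n]$, let $f_S$ be the tensor obtained by contracting the edges inside $S$, with a factor $q^{-1/2}$ for each. Its indices are the edges leaving $S$, and each entry has unit $L^2$ norm. If $\mathcal P$ partitions $S$, then entrywise

$$f_S=q^{-\mathrm{cut}(\mathcal P)/2}\sum\ \prod_{S'\in\mathcal P}f_{S'},$$

where the sum has $q^{\mathrm{cut}(\mathcal P)}$ terms. Use this recursion with the optimal partitions of Definition 4, skipping those with one block. Input coordinates enter later levels through identity gates; as units, they satisfy (4) with $B=1$.

Fix a small $\eta>0$, and let $\mathcal G$ be the set where all entries of all the $f_S$ are at most $q^\eta$ in modulus. It has the required probability by Section 2.3. Compute each product with Lemma 4, dividing its inputs by $q^\eta$ and rescaling its output. Take $h=q^{-\eta}$ and $J$ constant.

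A level with partition $\mathcal P$ then multiplies the path norm by $O(q^{\mathrm{cut}(\mathcal P)/2+2n\eta})$. So $\Pi(f)=O(q^{\kappa_k(G)/2+2kn\eta})$. Each module has error $O(q^{-\eta(J-2n)})$. These errors are amplified by at most $q^C$, with $C$ independent of $J$. Choose $\eta<\delta/(2kn)$ and then $J$ large. All intermediate errors are then $o(1)$ on $\mathcal G$, so all module inputs stay in $[-2,2]$, and the claim follows. ∎

**Proof of Theorem 6.** Let

$$\mathcal G=\{\|\mathsf M\|\le3,\ |z|\le2\sqrt q,\ |y|\le5\sqrt q\}.$$

Since $y=u+a\theta q^{-1/2}M_0z_0$, this set has probability at least $1-Ce^{-cq}$, uniformly in $\tau$. We may therefore take $c_0=3/4$, which gives normalization for all $\alpha\le\sqrt q$.

On $\mathcal G$ we have $\|\beta^2\mathsf M\mathsf M^\top\|\le1/3$. Truncate the Neumann series for $\bar\psi$ after $O(\log(1/\varepsilon))$ terms, so that $\bar s$ changes by at most $\varepsilon\sqrt q/4$ on $\mathcal G$. Each block of (8) becomes a linear combination of $O(\log^2q)$ matrix products, with coefficients $O(\sqrt q)$. Each product has at most $n=\lceil C\log(1/\varepsilon)\rceil\ge2$ factors. The factors are among $\mathsf M/3$, $z/(2\sqrt q)$, $y/(5\sqrt q)$ and their transposes, all of norm at most one on $\mathcal G$.

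We may assume $k\le\lceil\log_2n\rceil$, since that depth already gives polynomial size. Put $r=\lceil n^{1/k}\rceil$, and pad each product with identity matrices to length $r^k$. Evaluate it on an $r$-ary tree of depth $k$. An entry of a product of $r$ matrices is a sum of at most $q^{r-1}$ scalar products. Compute these with Lemma 4, taking

$$h=\frac1{8eC_0},\qquad J=\lceil(2r+7)\log_2q\rceil.$$

Since $r=O(\log q)$, each module has error at most $q^{-r-7}$, and its weights and number of units are at most $q^{Cr}$.

Let $\epsilon_\ell$ bound the operator norm errors on $\mathcal G$ after $\ell$ levels. As long as $r\epsilon_{\ell-1}\le1$, the module inputs lie in $[-2,2]$ and

$$\epsilon_\ell\le(1+\epsilon_{\ell-1})^r-1+q^r\cdot q^{-r-7}\le2r\epsilon_{\ell-1}+q^{-7}.$$

Now $\epsilon_0=0$ and $(2r)^k\le4^kn\le4n^3\le q$. By induction, $\epsilon_\ell\le q^{-6}$ for all $\ell\le k$. The network is therefore within $\varepsilon\sqrt q/3$ of $\bar s$ on $\mathcal G$.

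Both the network and $\bar s$ have negligible $L^2$ mass off $\mathcal G$. Hence $\|\hat s-\bar s\|_{L^2(\rho_\tau)}\le\varepsilon\sqrt q/2$, and Proposition 1 gives the stated error. The size is at most $q^{Cr}$, where $r\le2n^{1/k}\le C(\log1/\varepsilon)^{1/k}$. ∎
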